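# On the Limits of Stepwise Regression with Replacement: A Sharp Threshold and the Price of Larger Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Ament and Gomes proposed Stepwise Regression with Replacement (SRR) to bring the strengths of Backward Regression to compressed sensing. Each round adds $s$ atoms greedily and then deletes $s$ atoms greedily. We study how far a recovery guarantee for SRR can go on real dictionaries with unit-norm atoms.

For $s=1$ we find the exact threshold, uniformly in the sparsity $k$. If the restricted eigenvalues of order $2k+1$ lie in $[\mu,L]$, recovery is guaranteed when $1/\mu-1/L<2$. It can fail when $1/\mu-1/L>2$ and $L>1$. Thus the critical restricted isometry constant is $(\sqrt5-1)/2$, and the critical smallest restricted singular value is $1/\sqrt2$.

We then show that larger steps can be strictly worse. For every large enough $s$, and $k$ at least a constant multiple of $s$, SRR fails without noise on a dictionary whose smallest singular value exceeds $1/\sqrt2$ by an absolute constant. Lastly, without noise, every step size succeeds if the restricted eigenvalues of order $2k+s$ are at least $0.9$, while Subspace Pursuit has no guarantee of this form.

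## 1. Introduction

In sparse recovery, we observe $\mathbf y=\mathbf\Phi\mathbf x+\boldsymbol\epsilon$, where $\mathbf\Phi=[\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_m]$ is a real dictionary, and seek the support $\mathcal S$ of $\mathbf x$, which has size $k$. We call the atoms in $\mathcal S$ *true* and the others *false*. For an active set $\mathcal A$, let $\mathbf r_{\mathcal A}$ be the least-squares residual and $E(\mathcal A)=\|\mathbf r_{\mathcal A}\|^2$. Forward and backward steps respectively add and delete the atoms

$$\arg\min_{i\notin\mathcal A}E(\mathcal A\cup i)\qquad\text{and}\qquad\arg\min_{i\in\mathcal A}E(\mathcal A\setminus i).$$

Backward Regression starts from all atoms. It tolerates any conditioning if the noise is small, but it needs full column rank. To remove this requirement, Ament and Gomes [1] introduced $\mathrm{SRR}_s$. It starts from the $k$ atoms most correlated with $\mathbf y$ and repeats *rounds* of $s$ forward steps followed by $s$ backward steps. In their experiments, SRR copes well with coherent dictionaries, and $\mathrm{SRR}_k$ outperforms both $\mathrm{SRR}_1$ and Subspace Pursuit (SP). They prove no guarantee for it.

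We ask how much of the backward guarantee survives in SRR. Section 3 settles the case $s=1$ with matching bounds. Section 4 contains our main construction, a dictionary on which replacing one atom at a time succeeds and replacing many does not. It also gives a guarantee for the whole family that separates it from SP.

Throughout, $m\ge k+s$ and ties are broken arbitrarily. We say that SRR *recovers* $\mathcal S$ if all but finitely many rounds end with $\mathcal A=\mathcal S$.

## 2. Prior Work

The starting point is the following guarantee, which was refined in [2].

**Theorem 2.1 (Ament and Gomes [1]).** *If $\mathbf\Phi$ has full column rank and $\|\boldsymbol\epsilon\|<\frac12\sigma_{\min}(\mathbf\Phi)\min_{i\in\mathcal S}|x_i|$, then Backward Regression returns $\mathcal S$.*

For wide dictionaries, singular values are replaced by restricted ones.

**Definition 2.2.** A dictionary is *$(\mu,L)$-bounded of order $r$* if its atoms have unit norm and $\mu\|\mathbf z\|^2\le\|\mathbf\Phi\mathbf z\|^2\le L\|\mathbf z\|^2$ for all $\mathbf z$ with at most $r$ non-zero entries. Here $0<\mu\le1\le L\le\infty$. We write

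$$\theta=\frac12\Big(\frac1\mu-\frac1L\Big).$$

The restricted isometry constant $\delta_r$ corresponds to $\mu=1-\delta_r$ and $L=1+\delta_r$. The closest earlier result concerns Orthogonal Least Squares with Replacement (OLSR), which alternates the same two steps as $\mathrm{SRR}_1$ from a different initial set.

**Theorem 2.3 (Leibovitz and Giryes [3]).** *If the atoms have unit norm, $\boldsymbol\epsilon=0$ and $\delta_{2k}\le0.445$, then OLSR returns $\mathcal S$.*

Orthogonal Matching Pursuit with Replacement (OMPR) succeeds for $\delta_{2k}<0.499$ under an extra coherence assumption [4]. Axiotis and Sviridenko [5] analyzed OMPR and exhaustive single swaps using an upper eigenvalue bound of order two only, and gave a lower bound for OMPR. For SP [6], $\delta_{3k}<0.4859$ suffices [7]. The constant $(\sqrt5-1)/2$ has appeared as a sufficient bound on $\delta_{3k}$ for iterative hard thresholding [8]. For $\ell_1$ minimization, the sharp condition is $\delta_{2k}<1/\sqrt2$ [9].

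Alternating several additions and deletions goes back to Stearns [10]. Comparing an average true atom with an average false one is the usual approach to single swaps [3, 4, 5]. Our estimate for a forward step is also standard, see [11].

## 3. Main Results

We call $E(\mathcal A)-E(\mathcal A\cup i)$ the *gain* of adding $i$ to $\mathcal A$, and also the *cost* of deleting $i$ from $\mathcal A\cup i$. Let $d$ be the distance of $\boldsymbol\varphi_i$ from the span of $\mathbf\Phi_{\mathcal A}$, and let $z_i$ be its coefficient in the fit on $\mathcal A\cup i$. Then

$$E(\mathcal A)-E(\mathcal A\cup i)=\langle\boldsymbol\varphi_i,\mathbf r_{\mathcal A}\rangle^2/d^2=z_i\langle\boldsymbol\varphi_i,\mathbf r_{\mathcal A}\rangle=z_i^2d^2.\tag{3.1}$$

For unit-norm atoms, a gain is therefore at least the squared correlation, and a cost is at most the squared coefficient. Rescaling atoms changes neither gains nor costs.

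### 3.1. A Guarantee for Single Replacements

**Theorem 3.1.** *Let $\mathbf\Phi$ be $(\mu,L)$-bounded of order $2k+1$ with $\theta<1$, and suppose*

$$\|\boldsymbol\epsilon\|<\tfrac12(1-\theta)\,\mu^{3/2}\min_{i\in\mathcal S}|x_i|.$$

*Then $\mathrm{SRR}_1$ recovers $\mathcal S$ from any initial set of size $k$. If $\boldsymbol\epsilon=0$, each round multiplies $E$ by at most $1-(1-\theta^2)\mu/k$.*

For orthonormal atoms, the noise bound is that of Theorem 2.1. The proof applies the following Kantorovich-type inequality to the state between the two steps of a round.

**Lemma 3.2.** *Let $\mathbf G$ be symmetric with spectrum in $[\mu,L]$. If $\mathbf g=\mathbf G\mathbf h$ is supported on $M$, then $\|\mathbf h_M\|\,\|\mathbf h_{M^c}\|\le\theta\langle\mathbf g,\mathbf h\rangle$.*

*Proof.* By taking limits, assume $L<\infty$. Put $a=\|\mathbf h_M\|$, $b=\|\mathbf h_{M^c}\|$ and $e=\langle\mathbf g,\mathbf h\rangle$, so that $0\le e\le a\|\mathbf g\|$. Since $(\mathbf G-\mu\mathbf I)(L\mathbf I-\mathbf G)\succeq0$, we have $\mu L(a^2+b^2)+\|\mathbf g\|^2\le(L+\mu)e$. Multiplying by $a^2$ and maximizing a quadratic in $a^2$ gives

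$$\mu La^2b^2\le(L+\mu)ea^2-\mu La^4-e^2\le\frac{(L-\mu)^2}{4\mu L}e^2.\qquad\square$$

*Proof of Theorem 3.1.* Let $\mathcal A\ne\mathcal S$ have size $k$. Put $M=\mathcal S\setminus\mathcal A$, $N=|M|$ and $x_{\min}=\min_{\mathcal S}|x_i|$. Suppose the forward step adds $i$ with gain $\Delta$.

We work on $J=\mathcal S\cup\mathcal A\cup i$, with Gram matrix $\mathbf G$. Write $\mathbf\Phi_J^+\mathbf y=\mathbf x+\mathbf d$, so that $\|\mathbf d\|\le\|\boldsymbol\epsilon\|/\sqrt\mu$. Let $\mathbf z$ and $\mathbf z'$ be the fitted coefficients on $\mathcal A$ and $\mathcal A\cup i$. Set

$$\mathbf h=\mathbf x+\mathbf d-\mathbf z,\qquad\mathbf h'=\mathbf x+\mathbf d-\mathbf z',\qquad\mathbf g=\mathbf G\mathbf h,\qquad\mathbf g'=\mathbf G\mathbf h'.$$

The vectors $\mathbf g$ and $\mathbf g'$ list the correlations with the two residuals. Hence $\mathbf g$ is supported on $M\cup i$, $\mathbf g'$ is supported on $M\setminus i$, and $\|\mathbf g\|_\infty\le\sqrt\Delta$.

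The same representation on $\mathcal S\cup\mathcal A$ in place of $J$ shows that

$$\|\mathbf g_M\|\ge\mu\big(\|\mathbf x_M\|-\|\boldsymbol\epsilon\|/\sqrt\mu\big)>\mu\sqrt N\,x_{\min}/2.$$

Thus $\sqrt\Delta>\mu x_{\min}/2$, and so $\|\mathbf d\|<(1-\theta)\sqrt\Delta$.

As $\mathbf g'$ vanishes on the support of $\mathbf h-\mathbf h'$, we have $\langle\mathbf g',\mathbf h'\rangle=\langle\mathbf g,\mathbf h'\rangle$. If $i$ is false, (3.1) gives $g_ih_i'=g_id_i-\Delta\le0$. Whether $i$ is true or false, it follows that

$$\langle\mathbf g',\mathbf h'\rangle\le\sqrt{N\Delta}\,\|\mathbf h'_M\|.$$

Lemma 3.2 now yields $\|\mathbf h'_{M^c}\|\le\theta\sqrt{N\Delta}$. This also holds if $\mathbf h'_M=0$, since then $\mathbf h'=0$.

The set $\mathcal A$ contains $N$ false atoms, so one of them has $|z'_j|\le\theta\sqrt\Delta+\|\mathbf d\|<\sqrt\Delta$. Deleting it costs less than $\Delta$. Therefore every round that starts at $\mathcal A\neq\mathcal S$ strictly decreases $E$. It follows that $\mathcal S$ is reached, and that it is the unique minimizer of $E$ among sets of size $k$. A round with $s=1$ never increases $E$, so the algorithm stays at $\mathcal S$.

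Without noise, the decrease is at least $(1-\theta^2)\Delta$, and $k\Delta\ge\|\mathbf g_M\|^2\ge\mu E(\mathcal A)$. $\square$

### 3.2. A Matching Lower Bound

**Theorem 3.3.** *Let $1<L\le\infty$ and $\theta>1$. There is $t>0$ such that, for all large $k$, there are a dictionary that is $(\mu,L)$-bounded of every order and a noiseless $k$-sparse signal with the following property. For every $s\le tk$, the active set of $\mathrm{SRR}_s$ never contains more than one true atom. If $L=\infty$, any $t<1/\mu-2$ is admissible.*

We first show that the initialization offers no protection in the worst case.

**Lemma 3.4.** *Consider a noiseless instance with unit-norm atoms and Gram matrix $\mathbf G\succ0$, and a set $\mathcal A_0$ of $k$ false atoms. For every $k'>k$, there is a noiseless unit-norm instance with $k'-k$ additional true atoms and Gram matrix arbitrarily close to $\mathbf G\oplus\mathbf I$, on which SRR behaves as follows. The new atoms are always active, and on the old atoms SRR runs as it would from $\mathcal A_0$ in the old instance.*

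*Proof.* Let the new atoms $\mathbf e_l$ be orthonormal and orthogonal to the old ones. For $j\in\mathcal A_0$, replace $\boldsymbol\varphi_j$ by the normalization of $\boldsymbol\varphi_j+\eta\mathbf e_1$, with $\eta>0$ small. Replace $\mathbf y$ by $\mathbf y+H\sum_l\mathbf e_l$.

For large $H$, the most correlated atoms are the new ones and those of $\mathcal A_0$. While all new atoms are active, residuals equal those of the old instance, and are bounded independently of $H$. Deleting a new atom would leave a residual of norm at least $\sigma_{\min}H$, so this never happens. $\square$

*Proof of Theorem 3.3.* Take $k$ true atoms with coefficient $1$ and $d=\lceil\tau k\rceil$ false atoms, where $\tau>1$. Let the Gram matrix act as

$$\mathbf Q=\begin{pmatrix}q&r\\r&p\end{pmatrix}\succ0,\qquad r>0,$$

on the normalized indicators of the true and the false atoms, and as the identity on their orthogonal complement. We will choose $\mathbf Q$ and $\tau$ independently of $k$. All entries then differ from those of $\mathbf I$ by $O(1/k)$. So each atom has norm $1+O(1/k)$, and distance $1+O(1/k)$ from the span of any other atoms.

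Suppose the active set consists of $\nu d$ false atoms. Each has coefficient

$$c=\frac{r\sqrt{k/d}}{1+(p-1)\nu}.$$

The correlation with the residual is $c$ for an inactive false atom, and $q-r\nu c\sqrt{d/k}=E/k>0$ for a true atom. Up to $O(1/k)$, the ratio of the latter to the former is

$$\frac{\sqrt\tau}{r}\big[(1-\nu)q+\nu\det\mathbf Q\big].\tag{3.2}$$

If (3.2) is below $1$ for all $\nu\in[1/\tau,1]$, then for large $k$ every forward step adds a false atom while one is available. So if SRR starts from false atoms and $s\le d-k$, it never acquires a true atom.

Choose $\mu'>\mu$ and $1<L'<L$ with $\theta'=\frac12(1/\mu'-1/L')>1$. Set $p=q=(L'+\mu')/2$ and $r=(L'-\mu')/2$. The eigenvalues of $\mathbf Q$ are $\mu'$ and $L'$. At $\tau=\nu=1$, expression (3.2) equals $1/\theta'<1$, so some $\tau>1$ works.

If $L=\infty$ and $t<1/\mu-2$, choose instead $\tau>1+t$ and $\mu'>\mu$ with $\mu'(1+\tau)<1$, and set

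$$\mathbf Q=\mu'\mathbf I+\Lambda\begin{pmatrix}1&\sqrt\tau\\\sqrt\tau&\tau\end{pmatrix}.$$

As $\Lambda\to\infty$, (3.2) tends uniformly to $1-\nu+\nu\mu'(1+\tau)<1$, so a large fixed $\Lambda$ works.

In both cases, normalize the atoms and apply Lemma 3.4 with $k'=k+1$. For large $k$ the spectrum stays in $[\mu,L]$, and the claim holds for any fixed $t<\tau-1$. $\square$

These dictionaries have full column rank, so Backward Regression recovers the signals on which SRR fails. Combining the two theorems gives three sharp constants.

**Corollary 3.5.** *For unit-norm atoms and restricted constants of order $2k+1$, each of the conditions*

$$\delta_{2k+1}<\frac{\sqrt5-1}{2},\qquad\quad\sqrt\mu>\frac1{\sqrt2},\qquad\quad\frac L\mu<3$$

*guarantees noiseless recovery by $\mathrm{SRR}_1$. None of the constants can be relaxed uniformly in $k$, for $s=1$ or for any $s=o(k)$.*

*Proof.* In the three cases, $\theta$ equals $\delta/(1-\delta^2)$, $1/(2\mu)$ and $(L/\mu-1)/(2L)$. For the last case, use $L\ge1$ in Theorem 3.1, and take $L$ close to $1$ in Theorem 3.3. $\square$

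At the price of one more column in the order, this raises the constant of Theorem 2.3 from $0.445$ to $0.618\ldots$, and shows that it cannot reach the $\ell_1$ constant $0.707\ldots$. Theorem 3.3 also shows that $\mathrm{SRR}_k$ can fail for every $\mu<1/3$.

## 4. Replacing Several Atoms

### 4.1. Larger Steps Can Be Worse

A larger step explores more atoms, so one might expect Theorem 3.1 to hold for every $s$. It does not.

**Theorem 4.1.** *There are absolute constants $c,C,s_0>0$ with the following property. For all $s\ge s_0$ and $k\ge Cs$, there are a unit-norm dictionary of full column rank with $\sigma_{\min}(\mathbf\Phi)^2\ge\frac12+c$ and a noiseless $k$-sparse signal, such that every round of $\mathrm{SRR}_s$ returns to the initial set, which is not $\mathcal S$.*

By Theorem 3.1, $\mathrm{SRR}_1$ recovers every noiseless $k$-sparse signal on this dictionary. Further, the step size needed for a guarantee jumps at $\mu=1/2$.

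**Corollary 4.2.** *Consider noiseless recovery on all dictionaries that are $(\mu,\infty)$-bounded of every order. If $\mu>1/2$, then $s=1$ guarantees recovery. If $\mu<1/2$ and $k$ is large, then no $s\le k/C$ does, where $C$ does not depend on $\mu$.*

*Proof.* The first claim is Theorem 3.1. For the second, use Theorem 3.3 when $s<s_0$ and Theorem 4.1 otherwise. $\square$

The idea of the construction is as follows. At any one active set, the missing true atoms are worth more than the active false ones. But the two stages of a round need not visit the same sets. We use $s$ *shuttle* atoms that enter and leave in nearly the same order, false ones first. Halfway through the forward stage, large true shuttle atoms are still missing, which depresses the gain of the other true atoms. Halfway through the backward stage they are present, which raises the cost of deleting the initial false atoms.

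### 4.2. Proof of Theorem 4.1

Let $k=s/t$, where $1/t$ is a large absolute integer, and set $\mu=\frac12+\frac t{2000}$. Constants in $O(\cdot)$ depend on neither $s$ nor $t$. The symbol $o(1)$ refers to $s\to\infty$ with $t$ fixed.

**Step 1: the shuttle.** Let $\ell=\lfloor s/20\rfloor$ and divide $\{1,\dots,s\}$ as follows.

- The first $9\ell$ indices are false *singles*.
- The next $2\ell$ indices form *pairs* $(i,i+1)$, with $i$ true and $i+1$ false.
- The remaining indices are true singles.

Take vectors $\mathbf U=[\mathbf u_1,\dots,\mathbf u_s]$ and a vector $\mathbf y_0$ in their span with

$$\mathbf U^\top\mathbf U=\mathbf I+t\mathbf K,\qquad\mathbf U^\top\mathbf y_0=\mathbf 1+t\mathbf f.$$

Here $\mathbf K$ is symmetric with zero diagonal and absolute row sums $O(1)$, and $\|\mathbf f\|_\infty=O(1)$. Both are chosen in Step 4. We call $\mathbf K=0$, $\mathbf f=0$ the *ideal case*.

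Set $\boldsymbol\psi_i=\mathbf u_i$, except that $\boldsymbol\psi_{i+1}=\mathbf u_{i+1}-\mathbf u_i/2$ for each pair. Let $\mathbf z(T)$ and $\boldsymbol\rho_T$ be the coefficients and the residual of the fit of $\mathbf y_0$ on $\mathbf\Psi_T$. Call $T$ *closed* if it contains the first member of every pair whose second member it contains. For closed $T$, the matrices $\mathbf\Psi_T$ and $\mathbf U_T$ have the same span.

By the Neumann series, the coefficients of $\mathbf y_0$ on any $\mathbf U_T$ are $1+O(t)$ entrywise. Also, each $\mathbf u_i$ with $i\notin T$ has distance $1-O(t^2)$ from the span of $\mathbf U_T$. So if $T$ and $T\cup i$ are closed,

$$\sqrt{\|\boldsymbol\rho_T\|^2-\|\boldsymbol\rho_{T\cup i}\|^2}=1+t\,\omega(i,T)+O(t^2),\qquad\omega(i,T):=f_i-\sum_{l\in T}K_{il}.\tag{4.1}$$

Now let a pair lie outside a closed set $T$. After projecting out $\mathbf U_T$, its two vectors $\mathbf u_i,\mathbf u_{i+1}$ have Gram matrix $\mathbf I+O(t)$ and correlations $1+O(t)$ with $\boldsymbol\rho_T$. Hence adding only the second member gains $1/5+O(t)$, and deleting only the first member of an active pair costs $9/5+O(t)$. For small $t$, a greedy step thus never leaves the closed sets.

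Let $\pi$ swap the members of each pair and fix the singles. We want the atoms to enter in the order $1,\dots,s$ and leave in the order $\pi(1),\dots,\pi(s)$. The sets before the $j$-th addition and the $j$-th deletion are then

$$F_j=\{1,\dots,j-1\},\qquad B_j=\{\pi(j),\dots,\pi(s)\},$$

and we put $B_{s+1}=\emptyset$. All these sets are closed.

Let $\bar{\mathbf z}$ be the average of $\mathbf z(B_1),\dots,\mathbf z(B_s)$ in the ideal case. There, an active atom has coefficient $1$, except that the first member of a fully active pair has coefficient $3/2$. So up to $O(1/s)$, we have $\bar z_i=3i/(2s)$ for first members and $\bar z_i=i/s$ otherwise.

Define $\xi_i=\bar z_i+i/s$ for true $i$ and $\xi_i=0$ for false $i$. Let $n$ be the number of true indices, and $N=k-n$.

**Step 2: the dictionary.** With $\mathbf D=\operatorname{diag}(\|\boldsymbol\psi_i\|)$ and $\mathbf w=\mathbf y_0-\mathbf\Psi\bar{\mathbf z}$, define

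$$\mathbf v=\mathbf\Psi^\top\mathbf w/\mu-\mathbf D^2(\boldsymbol\xi-\bar{\mathbf z}),\qquad R=\mu\big(k+N+\|\mathbf D(\boldsymbol\xi-\bar{\mathbf z})\|^2\big)-\|\mathbf w\|^2.\tag{4.2}$$

Then $\|\mathbf v\|_\infty=O(1)$ and $R=k(1+O(t))>0$.

Take unit vectors $\mathbf e,\mathbf e'$ and systems $(\mathbf p_j)_{j\le k}$ and $(\mathbf q_l)_{l\le N}$ with Gram matrices $\mathbf I-\mathbf 1\mathbf 1^\top/k$ and $\mathbf I-\mathbf 1\mathbf 1^\top/N$. Each system sums to zero. Place these four objects and $\mathbf U$ in mutually orthogonal spaces. With $\lambda=k^{-1/4}$, set

$$\mathbf y=\lambda\big(k+\langle\mathbf v,\bar{\mathbf z}\rangle\big)\mathbf e+\mathbf y_0+\sqrt R\,\mathbf e'.$$

The dictionary consists of

- $k$ *start* atoms $\mathbf p_j+\lambda\mathbf e$,
- $s$ *shuttle* atoms $\boldsymbol\varphi_i=\boldsymbol\psi_i+\lambda v_i\mathbf e$,
- $N$ *hidden* atoms $\mathbf q_l+(\mathbf y-\sum_i\xi_i\boldsymbol\varphi_i)/N$.

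The target $\mathbf y$ is the sum of the hidden atoms and $\sum_i\xi_i\boldsymbol\varphi_i$. So the signal is $k$-sparse and all start atoms are false. Start and hidden atoms have norm $1+o(1)$, and $\|\boldsymbol\varphi_i\|=D_{ii}+o(1)$.

Suppose the start atoms and a shuttle set $T$ are active. The span of the start atoms contains $\mathbf e$, so the residual is $\boldsymbol\rho_T+\sqrt R\,\mathbf e'$. Shuttle gains and costs are therefore those of Step 1. Every hidden atom has correlation $a(T)$ with the residual, and every start atom has coefficient $b(T)$, where

$$a(T)=\frac{R+\|\boldsymbol\rho_T\|^2-\langle\mathbf\Psi\boldsymbol\xi,\boldsymbol\rho_T\rangle}{N},\qquad b(T)=1+\frac{\langle\mathbf v,\bar{\mathbf z}-\mathbf z(T)\rangle}{k}.$$

A hidden atom has distance at least $\|\mathbf q_l\|$ from the active span, so its gain is at most $a(T)^2+o(1)$. Next, the vector

$$\mathbf p_j+\frac{\mathbf e}{\lambda k}-\frac1k\mathbf\Psi(\mathbf\Psi^\top\mathbf\Psi)^{-1}\mathbf v$$

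has norm $1+o(1)$. Its inner product is $1$ with the $j$-th start atom and $0$ with all other start and shuttle atoms. By (3.1), deleting a start atom thus costs at least $b(T)^2-o(1)$.

For closed $T$, both $a(T)$ and $b(T)$ are $1+O(t)$. They differ from their ideal values $a_0(T)$ and $b_0(T)$ by $O(t^2)$. Indeed, relative to the ideal case, $\mathbf D$, $\mathbf v$, $\mathbf z(T)$ and $\mathbf\Psi^\top\boldsymbol\rho_T$ change by $O(t)$ entrywise, while $R$ and $\|\boldsymbol\rho_T\|^2$ change by $O(ts)$.

**Step 3: a gap on average.** By the definition of $\bar{\mathbf z}$, the average of $b_0(B_j)$ over $j\le s$ is exactly $1$. We show that the average $\bar a$ of $a_0(F_j)$ is smaller.

In the ideal case, $\mathbf w=\sum_i(1-\pi(i)/s)\mathbf u_i$, so $\|\mathbf w\|^2=s/3+O(1)$. The average of $\|\boldsymbol\rho_{F_j}\|^2$ is $s/2+O(1)$. For true $i$, the average of $\langle\boldsymbol\psi_i,\boldsymbol\rho_{F_j}\rangle$ is $i/s$. Since $\mu(k+N)\le N+n/2+s/1000$, we get

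$$N(\bar a-1)\le\frac s6+\frac s{1000}+\Big[\frac n2+\frac12\|\mathbf D(\boldsymbol\xi-\bar{\mathbf z})\|^2-\sum_i\xi_i\frac is\Big]+O(ts+1).$$

Up to $O(1/s)$, the contributions to the bracket at position $\tau=i/s$ are

| False single | Whole pair | True single |
|---|---|---|
| $\frac12\tau^2$ | $\left(\frac12-2\tau^2\right)+\frac58\tau^2$ | $\frac12-\frac32\tau^2$ |

A pair occupies two indices, and

$$\frac16+\int_0^{9/20}\frac{\tau^2}2\,d\tau+\int_{9/20}^{11/20}\Big(\frac14-\frac{11\tau^2}{16}\Big)d\tau+\int_{11/20}^1\Big(\frac12-\frac{3\tau^2}2\Big)d\tau=-\frac{141}{64000}.$$

Since $141/64000>0.0022$, we obtain for small $t$ and large $s$ that

$$\bar a\le1-t/1000.\tag{4.3}$$

The pairs are what create this gap. With singles alone, split at $\tau=1/2$, the corresponding sum of integrals is exactly zero.

**Step 4: enforcing the order.** There are numbers $\alpha_j,\beta_j=O(1)$ such that

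$$1+t\alpha_j\ge a_0(F_j)+\frac t{5000},\qquad1+t\beta_j=b_0(B_j)-\frac t{5000},\tag{4.4}$$

and also $\min(\alpha_1,\alpha_s)\ge1+\max_j\beta_j$ and $\sum_j\alpha_j=\sum_j\beta_j$. To find them, start with equality in (4.4) and raise $\alpha_1$ and $\alpha_s$ as needed. By (4.3), we still have $\sum_j\alpha_j<\sum_j\beta_j$ for large $s$. Then raise all $\alpha_j$ equally.

Put $d_i=\beta_{\pi(i)}-\alpha_i$, so that $\sum_id_i=0$. Let $\mathbf K'$ be symmetric with $K'_{il}=(d_i-d_l)/s$ for $i\ge l$. Let $\mathbf P$ be the sum of the adjacency matrices of the two paths $1,\dots,s$ and $\pi(1),\dots,\pi(s)$, with the additional entries $P_{1s}=P_{s1}=-2$. For a large absolute constant $H$, set

$$\mathbf K=\mathbf K'-H\mathbf P,\qquad f_i=\alpha_i+\sum_{l<i}K_{il}.$$

We claim that the intended moves satisfy

$$\omega(j,F_j)=\alpha_j,\qquad\omega(\pi(j),B_{j+1})=\beta_j+O(1/s).\tag{4.5}$$

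The first identity is immediate. For the second, let $i=\pi(j)$. The sums $\sum_{l<i}P_{il}$ and $\sum_{l\in B_{j+1}}P_{il}$ are equal. Both are $0$ for $i\in\{1,s\}$, $2$ for other singles, $1$ for first members and $3$ for second members. So $\mathbf P$ contributes nothing. Further, $\sum_{l<i}K'_{il}-\sum_{l>i}K'_{il}=d_i$, and $B_{j+1}$ differs from $\{l:l>i\}$ in at most one index. This proves (4.5).

Next we compare with the other shuttle moves. Let $j'>j$ and $(j,j')\ne(1,s)$. With constants independent of $H$,

$$\omega(j',F_j)=\alpha_{j'}+\sum_{j\le l<j'}K_{j'l}\le O(1)-H,$$

$$\omega\big(\pi(j'),B_j\setminus\pi(j')\big)=\beta_{j'}+O(1/s)-\sum_{j\le l<j'}K_{\pi(j')\pi(l)}\ge H-O(1).$$

This is because each sum includes an edge of one of the paths and avoids the negative entries of $\mathbf P$. For $(j,j')=(1,s)$, (4.5) shows that the two left sides are $\beta_s+O(1/s)\le\alpha_1-\frac12$ and $\alpha_s\ge\beta_1+1$.

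Fix $H$ large, then $t$ small, and then let $s$ be large. By (4.1), each intended move strictly beats all other shuttle moves. By (4.4), (4.5) and Step 2, it also beats adding a hidden atom or deleting a start atom, with a margin of $t/5000-O(t^2)-o(1)$ between the square roots. So a round that begins at the start atoms adds all shuttle atoms and deletes them again.

**Step 5: the smallest singular value.** Consider a coefficient vector with mean $-\chi$ on the start atoms and mean $\eta$ on the hidden atoms. Write its shuttle part as $\mathbf h=\eta(\boldsymbol\xi-\bar{\mathbf z})-\boldsymbol\zeta$. The deviations from the two means are mapped isometrically, and orthogonally to everything else, so we may assume that they vanish.

With $\chi'=\eta-\langle\mathbf v,\boldsymbol\zeta\rangle/k$, the image of the vector is

$$\lambda k(\chi'-\chi)\,\mathbf e+(\eta\mathbf w-\mathbf\Psi\boldsymbol\zeta)+\eta\sqrt R\,\mathbf e'.$$

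The definitions (4.2) cancel all terms containing $\eta$ in the following identity:

$$\|\eta\mathbf w-\mathbf\Psi\boldsymbol\zeta\|^2+\eta^2R-\mu\big(k\chi'^2+N\eta^2+\|\mathbf D\mathbf h\|^2\big)=\|\mathbf\Psi\boldsymbol\zeta\|^2-\mu\|\mathbf D\boldsymbol\zeta\|^2-\frac\mu k\langle\mathbf v,\boldsymbol\zeta\rangle^2.$$

In the ideal case, the normalized members of a pair have inner product $-1/\sqrt5$, and all other $\boldsymbol\psi_i$ are orthogonal. Also, $\|\mathbf v\|^2/k=O(t)$. The right side is therefore at least

$$\big(1-1/\sqrt5-1/2-O(t)\big)\|\mathbf D\boldsymbol\zeta\|^2\ge0.$$

By Cauchy–Schwarz,

$$\lambda^2k^2(\chi'-\chi)^2+\mu k\chi'^2\ge\frac{k\chi^2}{1/\mu+k^{-1/2}}.$$

So the squared norm of the image is at least $(\mu-o(1))(k\chi^2+N\eta^2+\|\mathbf D\mathbf h\|^2)$. After normalizing the atoms, $\sigma_{\min}^2\ge\mu-o(1)$.

Finally, Lemma 3.4 provides the initialization and extends the example to every sparsity above $s/t$. The theorem follows with $c=t/4000$ and $C=2/t$. $\square$

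### 4.3. A Guarantee for Every Step Size

The loss caused by larger steps is bounded.

**Theorem 4.3.** *Let $s\ge1$, let $\mathbf\Phi$ be $(0.9,\infty)$-bounded of order $2k+s$, and let $\boldsymbol\epsilon=0$. Then $\mathrm{SRR}_s$ recovers $\mathcal S$ from any initial set of size $k$.*

*Proof.* Put $\mu=0.9$. If a forward stage ends with a superset of $\mathcal S$, then by Theorem 2.1 this round and all later ones end at $\mathcal S$. There are finitely many active sets, so it suffices to show that every other round strictly decreases

$$\ln E(\mathcal A)-\frac{s}{10\,|\mathcal S\setminus\mathcal A|}.\tag{4.6}$$

We use subscripts $0,*,1$ for the start, middle and end of the round, and $N$ for the number of missing true atoms. Thus $N_*\ge1$. Let $X$ be the squared norm of $\mathbf x$ on $M_*=\mathcal S\setminus\mathcal A_*$, and put $Z=E/\mu-X$. The atoms of $M_*$ are inactive throughout the round. Hence the fitted coefficients $\mathbf z$ always satisfy

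$$\|(\mathbf x-\mathbf z)_{M_*^c}\|^2\le Z.$$

*Backward stage.* At size $k+j$, the number of active false atoms is some $n_j\ge\max(N_*+j,N_1)$. One of them costs at most $Z/n_j$. So $Z$ grows by a factor of at most $1+1/(\mu n_j)\le(1+1/n_j)^{1/\mu}$. With $B=\sum_{j=1}^s\ln(1+1/n_j)$, we obtain

$$Z_1\le e^{B/\mu}Z_*,\qquad e^B\le1+\frac s{N_*+1},\qquad B\le\frac s{N_1}.$$

If $s>N_1$, then also $B\le1+\ln(s/N_1)$.

*Forward stage.* Suppose $j$ steps remain, the true atoms $M$ are missing, and the next gain is $\Delta$. Then

$$E=\sum_{i\in M}x_i\langle\boldsymbol\varphi_i,\mathbf r\rangle\le\sqrt\Delta\,\|\mathbf x_M\|_1.$$

Since $\|\mathbf x_M\|_1^2\le N_0E/\mu$, we have $\Delta\ge\mu E/N_0$, and so

$$\ln(E_0/E_*)\ge\mu s/N_0.\tag{4.7}$$

For a second estimate, put $a=N_*/2+j$. As $|M\setminus M_*|\le j$,

$$\|\mathbf x_M\|_1^2\le\big(\sqrt{N_*X}+\sqrt{jZ}\big)^2\le a(2X+Z).$$

Also, $E^2=\mu^2(X+Z)^2\ge\mu^2Z(2X+Z)$. Hence $\Delta\ge\mu^2Z/a$, and the step multiplies $Z$ by at most $1-\mu/a$. Now

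$$-\ln\Big(1-\frac\mu a\Big)=\int_0^1\frac{\mu\,du}{a-\mu u}\ge\int_0^1\frac{\mu\,du}{a+1/2-u}=\mu\ln\frac{a+1/2}{a-1/2}.$$

The sum over $j$ telescopes to $\mu\ln(1+2s/(N_*+1))$. Thus $Z_0\ge e^{\mu A}Z_*$, where $A=\ln(2e^B-1)$.

*Comparison.* We claim that

$$\frac B\mu-\frac45A=\frac{14}{45}B-\frac45\ln(2-e^{-B})<\frac s{10N_1}.\tag{4.8}$$

The function $\frac45\ln(2-e^{-B})$ is concave and increasing, vanishes at $0$, and exceeds $0.49$ at $2$. For $0<B\le2$, the left side of (4.8) is therefore below $B/10\le s/(10N_1)$. For $B>2$, we have $s>N_1$, and a tangent line to the exponential gives

$$\frac s{10N_1}\ge\frac{e^{B-1}}{10}\ge\frac{14}{45}\Big(B-\ln\frac{28}9\Big)>\frac{14}{45}B-0.49.$$

This proves (4.8).

The function $\phi(u)=\ln\frac{X+Z_*e^u}{X+Z_*}$ is convex, non-decreasing and $1$-Lipschitz, with $\phi(0)=0$. By (4.8),

$$\ln\frac{E_1}{E_*}\le\phi(B/\mu)<\phi\big(\tfrac89\mu A\big)+\frac s{10N_1}\le\frac89\ln\frac{E_0}{E_*}+\frac s{10N_1}.$$

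By (4.7), $\frac19\ln(E_0/E_*)\ge s/(10N_0)$. Hence (4.6) strictly decreases. $\square$

No upper eigenvalue bound is needed here, which distinguishes SRR from SP. Recall that SP has the same initialization. It then repeatedly adds the $k$ atoms most correlated with the residual, refits, and keeps the $k$ largest coefficients in magnitude.

**Proposition 4.4.** *For every $k\ge21$, there are a unit-norm dictionary of full column rank with $\sigma_{\min}(\mathbf\Phi)^2\ge k/(k+16)$ and a noiseless $k$-sparse signal on which SP never selects a true atom.*

*Proof.* Take three groups of $k$ atoms with Gram matrix

$$\mathbf I+\begin{pmatrix}16&0&8\\0&9&3\\8&3&5\end{pmatrix}\otimes\frac{\mathbf 1\mathbf 1^\top}k\ \succeq\ \mathbf I,$$

and let $\mathbf y$ be the sum of the third group. The correlations of the groups with $\mathbf y$ are $8$, $3$ and $6$, so SP starts with the first group. The correlations with the residual are then $0$, $3$ and $38/17$, so it adds the second group. The fitted coefficients are $8/17$ and $3/10$, so it returns to the first group.

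Each comparison holds by a factor of at least $4/3$. All norms lie between $1$ and $\sqrt{1+16/k}<4/3$. Normalization therefore changes no decision, and it gives the stated bound on $\sigma_{\min}$. $\square$

For $k\ge144$, Theorem 4.3 shows that SRR succeeds on this dictionary with every admissible step size, including $s=k$.

## 5. Conclusion

The tolerance of Backward Regression for arbitrary conditioning does not carry over to SRR. For unit-norm atoms and single replacements, the exact boundary, uniformly in $k$, is $1/\mu-1/L=2$. Steps of size $o(k)$ cannot improve it.

In terms of the smallest restricted singular value alone, the noiseless threshold is $1/\sqrt2$ for $s=1$. For every sufficiently large fixed $s$, it exceeds $1/\sqrt2$ by an absolute constant. For every $s$ it is at most $\sqrt{0.9}$, whereas SP has no threshold below $1$. This is a worst-case counterpart to the advantage over SP observed in [1].

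The constant $c$ in Theorem 4.1 is small, and the theorem covers neither small steps such as $s=2$ nor the choice $s=k$. The exact thresholds for $s\ge2$ remain open.
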